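# The Optimal Dependence on the Number of Arms in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with $K$ arms, i.i.d. contexts in $\mathbb R^d$ and linear mean rewards, under margin and positive-definiteness conditions. For two arms, Song and Zhou proved that truncated LinUCB has the optimal regret $O(d\log T)$ when $d\le \log T/\log\log T$ and the contexts satisfy two further conditions. They left the dependence on $K$ open. We give a rule without tuning parameters whose regret is $O(Kd\log K\log T)$ for all $K$, $d$ and $T$, with neither further condition. We then determine the minimax regret up to constant factors, for $K$ up to exponential in $d$ and $T\gtrsim (Kd)^{1+\eta}$, where $\eta>0$ is fixed. It has order $Kd\log K\log T$ if $K$ is polynomial in $d$ or $\log T\le K^{1-\eta}$, and order $Kd\log(\min\{K,d\})\log T$ if $\log T\ge K^{1+\eta}$.

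**MSC:** Primary 62L10; secondary 62C20.

**Keywords:** Stochastic linear bandits, margin condition, many arms, minimax optimality.

## 1. Introduction

A clinician choosing among treatments, or a platform choosing among advertisements, sees covariates before acting and learns only the outcome of the action taken. Both the number of covariates and the number of actions may be large, so it matters how the cost of learning grows with each.

We work with *stochastic linear bandits*. At time $t$, a context $X_t\in\mathbb R^d$ is drawn independently from a fixed distribution, and arm $k\in[K]$ has the potential reward
$$Y_t^{(k)}=\theta_k'X_t+\epsilon_t^{(k)}, \tag{1}$$
where $\theta_1,\dots,\theta_K$ are unknown. The regret $R_T$ is the expected reward lost in $T$ rounds through not knowing them.

For $K=2$, Goldenshluger and Zeevi [6] proved that the optimal growth in $T$ is logarithmic, under a margin condition and a positive-definiteness condition. Bastani and Bayati [4] reduced their bound from $O(d^3\log T)$ to $O(d^2\log^{3/2}(d)\log T)$.

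Song and Zhou [15] introduced Tr-LinUCB, which stops exploring at a prescribed time. With a suitable truncation time, their Theorem 3.5 gives
$$R_T=O\big(d\log T+d^2\log(d\log T)\big). \tag{2}$$
This matches their lower bound when $d\le\log T/\log\log T$. The result concerns two arms and uses two additional assumptions: a small-ball condition, (C.IV), and a quadratic bound on the regret of linear decision rules, (C.V). The right truncation time involves an unknown constant, and the conservative choice they analyse costs a factor $\log\log T$ in the bound. At the start of their Section 3, they leave the optimal dependence on $K$ as an open problem.

### 1.1. Our contributions

First, we show that a simple rule, *Top-up Greedy*, has regret $O(Kd\log K\log T)$ in every dimension. It needs neither the horizon nor any constant of the model. For $K=2$, this removes the second term of (2), both additional assumptions, and the tuning.

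Second, we prove that the factor $K\log K$ cannot be improved when $K$ is polynomial in $d$, or when $\log T\le K^{1-\eta}$. The union bound over arms thus reflects a real cost, which is paid again each time the horizon is quadrupled.

Third, we show that the factor $\log K$ can be improved for longer horizons. A rule that pools information across arms replaces it by $\log d$, and this is again optimal. In the range of Corollary 3.5, the minimax regret has order
$$
\begin{cases}
Kd\,\log K\,\log T, & \text{if } K\le d^{1/\eta}\ \text{ or }\ \log T\le K^{1-\eta},\\[2pt]
Kd\,\log(\min\{K,d\})\,\log T, & \text{if } \log T\ge K^{1+\eta}.
\end{cases}
$$

Finally, if the margin condition counts all nearly optimal arms instead of only the runner-up, the order is $Kd\log T$.

### 1.2. More on stochastic linear bandits

Liu and Song [13] treat $s$-sparse arm parameters and obtain regret $O(s\log s\,(\log d+\log T))$, optimal up to the factor $\log s$. These rates do not display the dependence on $K$. For a shared parameter and arm-specific contexts, Kim, Lee and Paik [10] obtain $O(d\log(KT)\log T)$ under a margin condition. Without a margin condition the regret has order $\sqrt T$, and the role of $K$ is studied by Li, Wang and Zhou [11] and by Jin [8]. We know of no earlier matching bounds in $K$ for model (1) in the logarithmic regime.

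Several of our tools have precedents.

- Making the design independent of the noise is an idea of Auer [3]. Converting pointwise tail bounds into fast rates follows Audibert and Tsybakov [2].
- Monitoring the design of a greedy rule appears in Bastani, Bayati and Khosravi [5]. Forcing information to grow like $\sqrt t$ appears in Keskin and Zeevi [9].
- Our pooling rule screens arms with one estimator and decides with another, as in [6]. It also uses the counting of configurations by signs of determinants [1, 7] and a randomized form of the halving algorithm [12].
- Our lower bound hides one unknown at each scale, as in [11]. There the contexts change over time. Here a single distribution must serve all scales while obeying the margin condition.

### 1.3. Outline and notations

Section 2 gives the model and the algorithm, and Section 3 states the results. Upper and lower bounds are proved in Sections 4 and 5, and Section 6 concludes. Three lemmas are proved in the appendix.

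We write $[n]=\{1,\dots,n\}$, $I(\cdot)$ for an indicator, $e_i$ for a standard basis vector and $\mathbf 1$ for an all-one vector. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\operatorname{dist}$ is Euclidean distance. For a vector $y$, let $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$. For a matrix $M$, let $M_S$ consist of its rows in $S$. A variable $\xi$ is *$s$-subgaussian* if $\mathbb Ee^{\tau\xi}\le e^{\tau^2s^2/2}$ for all real $\tau$.

## 2. Problem formulation and the Top-up Greedy algorithm

Let $K\ge2$ and $d\ge1$. The vectors $(X_t;\epsilon_t^{(k)},k\in[K])$ are i.i.d. copies of $(X;\epsilon^{(k)},k\in[K])$. An admissible rule chooses $A_t$ using past observations, $X_t$ and independent randomization, and then observes $Y_t^{(A_t)}$. Put
$$\Delta_k(x)=\max_{i\in[K]}\theta_i'x-\theta_k'x,\qquad R_T=\sum_{t=1}^T\mathbb E[\Delta_{A_t}(X_t)].$$
We always assume the following.

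**(A.I)** $\mathbb E[\max_k\Delta_k(X)]\le m_R$. Almost surely, $\|X\|\le\sqrt d\,m_X$ and each $\epsilon^{(k)}$ is $\sigma$-subgaussian given $X$.

We write $\mathcal X=\{x:\|x\|\le\sqrt d\,m_X\}$.

### 2.1. The proposed algorithm

Set
$$H=d\log(Kd),\qquad n_j=\lceil4^jKH\rceil .$$
Since $1<KH\le(Kd)^2$, we have $n_j\le2\cdot4^jKH$ and $n_{j+1}\le4n_j$.

The algorithm runs in epochs $j=0,1,\dots$. Epoch $j$ uses a decision rule $g_j:\mathbb R^d\to[K]$ fixed before it starts, with $g_0\equiv1$. Let $V_j^{(k)}$ be the running sum of $X_tX_t'$ over the rounds *of epoch $j$* in which arm $k$ is pulled.

1. **(Exploit)** For $n_j$ rounds, pull $A_t=g_j(X_t)$.
2. **(Top up)** For $k=1,\dots,K$ in turn, pull arm $k$ as long as $\lambda_{\min}(V_j^{(k)})<2^jH$.
3. **(Update)** Compute the least squares estimate $\hat\theta_j^{(k)}$ of each $\theta_k$ from this epoch alone. Set $g_{j+1}(x)=\arg\max_k x'\hat\theta_j^{(k)}$, breaking ties by the smallest index.

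Let $\mathcal G_j$ be generated by everything observed or drawn before epoch $j$, together with the length and the contexts of epoch $j$. Write $\xi_j^{(k)}(x)=x'(\hat\theta_j^{(k)}-\theta_k)$. The next lemma holds however the rules $g_j$ are chosen from the past.

**Lemma 2.1.** *Assume (A.I) and that $\mathbb E[XX']$ is nonsingular. For each $x\in\mathcal X$, conditionally on $\mathcal G_j$, the variables $\xi_j^{(k)}(x)$, $k\in[K]$, are independent and $s_j$-subgaussian. Here, with $V_j^{(k)}$ evaluated at the end of the epoch,*
$$s_j^2=\frac{\sigma^2m_X^2d}{\min_k\lambda_{\min}(V_j^{(k)})}\ \le\ \bar s_j^2:=\frac{\sigma^2m_X^2\,2^{-j}}{\log(Kd)}.$$

*Proof.* See Appendix A.1. ∎

## 3. Regret analysis

### 3.1. Assumptions

Let $\operatorname{gap}(x)$ be the difference between the two largest of the $K$ numbers $\theta_k'x$. Let $\mathcal U_h^{(k)}=\{x:\Delta_k(x)=0,\ \operatorname{gap}(x)>h\}$. For positive constants $L,h,\ell$, we consider two conditions.

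**(A.II)** $\mathbb P(\operatorname{gap}(X)\le\tau)\le L\tau$ for all $\tau>0$.

**(A.III)** $\lambda_{\min}\big(\mathbb E[XX'I(X\in\mathcal U_h^{(k)})]\big)\ge\ell/K$ for all $k\in[K]$.

For $K=2$, conditions (A.I)–(A.III) follow from (C.I)–(C.III) of [15]. The factor $1/K$ in (A.III) is unavoidable: the sets $\mathcal U_h^{(k)}$ are disjoint, so taking traces shows that one of these eigenvalues is at most $m_X^2/K$.

The two-arm margin condition also has a second extension, which counts the nearly optimal arms.

**(A.II′)** $\sum_{k}\mathbb P(0<\Delta_k(X)\le\tau)\le L\tau$ for all $0<\tau\le h$.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $(m_X,m_R,\sigma,L,h,\ell)$. They never depend on $K$, $d$ or $T$.

### 3.2. Regret in all dimensions

**Theorem 3.1.** *Under (A.I)–(A.III), Top-up Greedy satisfies, for all $T\ge2$,*
$$R_T\le CKd\log(Kd)+\frac{64\sigma^2m_X^2L}{\ell}\,Kd\log(eK)\log T. \tag{3}$$
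*Moreover, $R_T\le CKd\log K\log T$. If (A.II′) replaces (A.II), then $R_T\le CKd\log T$.*

*Proof.* See Section 4. ∎

**Corollary 3.2.** *For $K=2$, under conditions (C.I)–(C.III) of [15] alone, Top-up Greedy has $R_T\le Cd\log T$ for all $d\ge1$ and $T\ge2$.*

Section 6 of [15] gives a lower bound of order $d\log(T/d)$ for the spherical and log-concave families considered there. Corollary 3.2 therefore extends their minimax rate $d\log T$ from $d\le\log T/\log\log T$ to $d\le T^{1-\eta}$.

### 3.3. Optimal dependence on the number of arms $K$

Let $R^*(K,d,T)$ be the minimax regret over all instances satisfying (A.I)–(A.III) with
$$m_X=2,\quad m_R=5,\quad\sigma=1,\quad L=6,\quad h=1/4,\quad\ell=1/200. \tag{4}$$
Let $R^{*\prime}(K,d,T)$ be the same quantity with (A.II′) in place of (A.II). Less restrictive constants only enlarge the classes, so the orders found below hold for them too.

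**Theorem 3.3.** *Let $d\ge6$, $2\le K\le\lceil e^{d/32}\rceil$ and $T\ge2^{19}Kd$. Put*
$$m_*=\min\Big\{K,\ \frac{T}{Kd},\ \max\Big(d,\frac{K}{\log T}\Big)\Big\}.$$
*For an absolute constant $c>0$,*
$$R^*(K,d,T)\ge cKd\log(m_*)\log\frac{T}{Kd},\qquad R^{*\prime}(K,d,T)\ge cKd\log\frac{T}{Kd}.$$
*Both bounds hold even with a known context distribution, standard normal noise and $\|\theta_k\|\le1$.*

*Proof.* See Section 5. ∎

The idea is as follows. Suppose that $m$ arms are tied at some context, except that one has a small hidden advantage. Finding that arm from data collected while exploiting costs a factor $\log m$. To charge this cost at each of about $\log T$ scales, the tie must be renewed. If $m\lesssim d$, the context can cancel an advantage that has been discovered. If $m\gg d$, our construction uses fresh parameters at each scale, and these eventually run out.

The next theorem shows that no construction can sustain the factor $\log K$ indefinitely when $K$ is much larger than any power of $d$.

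**Theorem 3.4.** *There is an admissible rule, depending only on $K,d,\sigma,m_X,\ell$, such that under (A.I)–(A.III), for all $T\ge2$,*
$$R_T\le CKd\,\big\{\log(2d)\log T+Kd^2\log^3K\big\}.$$

*Proof.* See Section 4.1. ∎

This rule searches a very large finite set. It serves to identify the minimax rate and is not computationally efficient.

**Corollary 3.5.** *Fix $\eta\in(0,1)$. Let $d\ge6$, $2\le K\le\lceil e^{d/32}\rceil$ and $T\ge2^{19}(Kd)^{1+\eta}$. The following hold with constants depending only on $\eta$.*

1. *If $K\le d^{1/\eta}$ or $\log T\le K^{1-\eta}$, then $R^*(K,d,T)\asymp Kd\log K\log T$.*
2. *If $\log T\ge K^{1+\eta}$, then $R^*(K,d,T)\asymp Kd\log(\min\{K,d\})\log T$.*
3. *With no further restriction, $R^{*\prime}(K,d,T)\asymp Kd\log T$.*

*Proof.* We have $T/(Kd)\ge\max\{T^{\eta/2},K^\eta\}$. Hence $m_*\ge\min\{K,d\}^\eta$ always, and $m_*\ge K^\eta$ in case 1. Theorem 3.3 then gives all three lower bounds.

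Theorem 3.1 gives the upper bounds in cases 1 and 3, and in case 2 when $K\le d^{4/\eta}$. In case 2 with $K>d^{4/\eta}$, we have $Kd^2\log^3K\le C_\eta K^{1+\eta}\le C_\eta\log T$, so Theorem 3.4 applies. ∎

## 4. Upper bounds: proofs of Theorems 3.1 and 3.4

We first show that exploitation soon supplies enough information by itself. To cover both theorems, we allow any decision rules with the following property, where $j_1\ge2$ depends only on the model constants.

**(P)** If $j\ge j_1$, $\operatorname{gap}(x)>h$, and $|\xi_i^{(k)}(x)|\le h/4$ for all $k\in[K]$ and $i\in\{j-2,j-1\}$, then $g_j(x)$ is the optimal arm at $x$.

The greedy rules have this property with $j_1=2$. Let $\mathcal E_j\in\mathcal G_j$ be the event that
$$\min_k\lambda_{\min}(V_j^{(k)})\ge\frac{\ell n_j}{2K}\quad\text{at the end of step 1 of epoch } j.$$

**Lemma 4.1.** *Assume (A.I), (A.III) and (P). There is $j_0\ge j_1$, depending only on the model constants and satisfying $2^{j_0}\ge2/\ell$, such that for $j\ge j_0$,*
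$$\mathbb P(\mathcal E_j^c)\le4Kn_j\exp\Big(-\frac{h^2}{32\bar s_{j-2}^2}\Big)+Kd\exp\Big(-\frac{\ell n_j}{8Kdm_X^2}\Big)\le8^{-j}. \tag{5}$$
*The epochs $j\le j_0+1$ and the top-up steps of all epochs together contribute at most $CKH$ to the regret.*

*Proof.* See Section 4.2. ∎

The second lemma turns a tail bound at each fixed context into a regret bound.

**Lemma 4.2.** *Assume (A.II). Let $r\ge0$ be a random function on $\mathcal X$, independent of $X$, such that each $r(x)$ is either zero or at least $\operatorname{gap}(x)$. Suppose that $\mathbb P(r(x)\ge u)\le Ae^{-u^2/w^2}$ for all $x\in\mathcal X$ and $u>0$, where $A\ge1$. Then $\mathbb E[r(X)]\le Lw^2(1+\log A)$.*

*Proof.* See Appendix A.2. ∎

Epoch $j\ge1$ can begin by time $T$ only if $4^{j-1}<T$. By Lemma 4.1, it remains to bound the regret in step 1 for at most $\log T$ indices $j\ge j_0+2$.

**Proof of Theorem 3.1.** Fix such a $j$ and write $s=s_{j-1}$. Splitting according to $\mathcal E_{j-1}$ gives
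$$n_j\mathbb E[s^2]\le n_j\frac{2\sigma^2m_X^2Kd}{\ell n_{j-1}}+n_j\bar s_{j-1}^2\,8^{1-j}\le8\sigma^2m_X^2Kd\,(\ell^{-1}+4^{1-j})\le\frac{16\sigma^2m_X^2Kd}{\ell}. \tag{6}$$

If a suboptimal arm $k$ is chosen at $x$, its estimation error exceeds that of a fixed optimal arm by at least $\Delta_k(x)$. By Lemma 2.1,
$$\mathbb P(g_j(x)=k\mid\mathcal G_{j-1})\le\exp\{-\Delta_k(x)^2/(4s^2)\}. \tag{7}$$
Apply Lemma 4.2 conditionally on $\mathcal G_{j-1}$, with $r(x)=\Delta_{g_j(x)}(x)$, $A=K$ and $w=2s$. Each round of step 1 costs at most $4L\log(eK)\,\mathbb E[s^2]$. Together with (6), this proves (3).

Now assume (A.II′) instead. Given $\mathcal G_{j-1}$, let $Z$ be independent of $X$ with $\mathbb P(Z\ge u)=e^{-u^2/(4s^2)}$. By (7), the arms with $\Delta_k(X)\le h$ contribute, conditionally and per round, at most
$$\sum_k\mathbb E\big[\Delta_k(X)\,I(0<\Delta_k(X)\le\min\{h,Z\})\big]\le L\,\mathbb E[Z^2]=4Ls^2 .$$
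Over all $n_j$ rounds, the other arms contribute at most $n_jm_RK\exp\{-h^2/(4\bar s_{j-1}^2)\}$, which is at most $m_R8^{-j}$ by (5). Thus (3) holds without the factor $\log(eK)$.

Finally, if $T\ge Kd$, the first term of (3) is at most $CKd\log T$. If $T<Kd$, then $R_T\le m_RKd$. This gives the remaining claims. ∎

### 4.1. Pooling across arms: proof of Theorem 3.4

If $K\le d+1$, Theorem 3.1 suffices, so assume $K\ge d+2$. Let $\Theta$ and $\hat\Theta_j$ be the $K\times d$ matrices with rows $\theta_k'$ and $(\hat\theta_j^{(k)})'$.

For a set $S$ of arms, the mean rewards $\Theta_Sx$ lie in a subspace of dimension at most $d$. Projecting the estimates onto that subspace would reduce their largest error from order $s_j\sqrt{\log K}$ to order $s_j\sqrt{\log (2d)}$. The subspace is unknown. However, for nearly tied arms a coarse approximation suffices, and there are few such approximations.

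A *template* is a family $\mathcal V=(\mathcal V_S)$ of subspaces $\mathcal V_S\subset\mathbb R^S$ of dimension at most $d+2$, indexed by the nonempty sets $S\subset[K]$. Its *defect* at $M\in\mathbb R^{K\times d}$ is
$$\rho_{\mathcal V}(M)=\max_S\ \sup_{x\in\mathcal X}\Big\{\operatorname{dist}(M_Sx,\mathcal V_S)-\frac{\operatorname{osc}(M_Sx)}{8K}\Big\}\ \ge0 .$$
Distance to a subspace is 1-Lipschitz and $\operatorname{osc}$ is 2-Lipschitz, so
$$|\rho_{\mathcal V}(M)-\rho_{\mathcal V}(\tilde M)|\le2\sqrt d\,m_X\|M-\tilde M\|_F. \tag{8}$$

**Lemma 4.3.** *There is a set $\mathcal D$ of templates with $\log|\mathcal D|\le CKd^2\log K$, for an absolute constant $C$, such that every $M\in\mathbb R^{K\times d}$ has $\rho_{\mathcal V}(M)=0$ for some $\mathcal V\in\mathcal D$.*

*Proof.* See Appendix A.3. ∎

**The rule.** For integers $j$, define
$$v_j^2=\frac{32\sigma^2m_X^2\,4^{-j}}{\ell\log(Kd)},\qquad W_j=4v_j\sqrt{\log K}.$$
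Then $n_jv_j^2\le CKd$, and $s_i\le v_j$ on $\mathcal E_i$ for $i\in\{j-2,j-1\}$.

Run the algorithm of Section 2.1, with the following decision rules for $j\ge2$. Before epoch $j$, draw a template $\mathcal V$ uniformly from
$$\hat{\mathcal D}_j=\{\mathcal V\in\mathcal D:\rho_{\mathcal V}(\hat\Theta_{j-2})\le3K^2v_j\},$$
which is nonempty by Lemma 4.3. At a context $x$, form the shortlist
$$S=\{k:\ x'\hat\theta_{j-2}^{(k)}\ge\max_i x'\hat\theta_{j-2}^{(i)}-W_j\}.$$
Let $P$ be the orthogonal projection onto $\mathcal V_S$. Let $g_j(x)\in S$ index the largest entry of $P(\hat\Theta_{j-1})_Sx$.

Since $W_j\le C2^{-j}$, we have $W_j\le h/2$ from some constant index onward. Under the hypotheses of (P), the shortlist then contains only the optimal arm. So (P) holds and Lemma 4.1 applies.

**Step 1: bad templates are rarely drawn.** Let $\mathcal B_j$ be the event that the template drawn for epoch $j$ has $\rho_{\mathcal V}(\Theta)>v_j$. Put
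$$\pi_j=\mathbb P(\mathcal B_j\cap\mathcal E_{j-2}),\qquad N_j=|\{\mathcal V\in\mathcal D:\rho_{\mathcal V}(\Theta)\le v_j\}|,\qquad\nu=\lceil\log_2(5K^2)\rceil .$$
The numbers $N_j$ are deterministic and nonincreasing, and lie in $[1,|\mathcal D|]$.

Applying Lemma 2.1 at the points $\sqrt d\,m_Xe_i$ gives
$$\mathbb E\big[dm_X^2\|\hat\Theta_{j-2}-\Theta\|_F^2\,I(\mathcal E_{j-2})\big]\le Kd\,v_j^2\le K^2v_j^2 .$$
By Markov's inequality and (8), on $\mathcal E_{j-2}$ and outside an event of probability $K^{-2}$, every template has defects at $\hat\Theta_{j-2}$ and $\Theta$ that differ by at most $2K^2v_j$. In that case $\hat{\mathcal D}_j$ contains all $N_j$ templates with $\rho_{\mathcal V}(\Theta)\le v_j$. It also has at most $N_{j-\nu}$ members, because $5K^2v_j\le v_{j-\nu}$. Hence
$$\pi_j\le K^{-2}+1-N_j/N_{j-\nu}\le K^{-2}+\log N_{j-\nu}-\log N_j .$$
Summing over the relevant epochs and telescoping,
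$$\sum_j\pi_j\le K^{-2}\log T+\nu\log|\mathcal D|\le K^{-2}\log T+CKd^2\log^2K. \tag{9}$$

**Step 2: the regret at a fixed context.** Fix $j\ge j_0+2$ and $x\in\mathcal X$. Write $v=v_j$, $W=W_j$, $r=\Delta_{g_j(x)}(x)$ and $a=\max_k|\xi_{j-2}^{(k)}(x)|$. Every shortlisted arm has $\Delta_k(x)\le W+2a$. On $\mathcal E=\mathcal E_{j-2}\cap\mathcal E_{j-1}$ we distinguish three cases.

*Case 1: $a>W/2$.* Then $r\le4a$. By Lemma 2.1, the probability that this case occurs with $r\ge u$ is at most
$$2K\exp\Big(-\frac{\max\{u/4,W/2\}^2}{2v^2}\Big)\le2K\exp\Big(-\frac{u^2}{64v^2}-\frac{W^2}{16v^2}\Big)=2e^{-u^2/(64v^2)}.$$

*Case 2: $a\le W/2$ and $\mathcal B_j$ fails.* Then $S$ contains every optimal arm and $\operatorname{osc}(\Theta_Sx)\le2W$. By the definition of the defect,
$$\|\Theta_Sx-P\Theta_Sx\|\le v+\frac{2W}{8K}\le2v .$$
With $\xi=(\xi_{j-1}^{(k)}(x))_{k\in S}$, it follows that $r\le4v+2\|P\xi\|_\infty$.

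Condition on $\mathcal G_{j-1}$ and the template. This fixes $S$, $P$ and whether Case 2 occurs. It does not change the law of $\xi$ given $\mathcal G_{j-1}$, because the draw uses only $\hat\Theta_{j-2}$. So $(P\xi)_k$ is $v\sqrt{P_{kk}}$-subgaussian, where $0\le P_{kk}\le1$ and $\sum_kP_{kk}\le d+2$.

We use the inequality $e^{-y/b}\le be^{-y}$, valid for $y\ge1$ and $0<b\le1$. For $u\ge8v$, the event $r\ge u$ forces $\|P\xi\|_\infty\ge u/4$, whose conditional probability is at most
$$\sum_{k:P_{kk}>0}2\exp\Big(-\frac{u^2}{32v^2P_{kk}}\Big)\le2(d+2)e^{-u^2/(64v^2)}.$$
For $u<8v$ the right side exceeds one. Thus it bounds the probability of Case 2 with $r\ge u$ for every $u>0$.

*Case 3: $a\le W/2$ and $\mathcal B_j$ holds.* Then $r\le2W\,I(\operatorname{gap}(x)\le2W)$.

**Step 3: summation.** The new context is independent of the past and of the template. By Lemma 4.2, Cases 1 and 2 together cost at most $64Lv_j^2\{1+\log(2d+6)\}$ per round. By (A.II), Case 3 costs at most $4LW_j^2\pi_j=64Lv_j^2\pi_j\log K$. The event $\mathcal E^c$ costs at most $2m_R8^{2-j}$.

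Multiply by $n_j$, sum over $j$, and add the contribution from Lemma 4.1:
$$R_T\le CKH+CKd\Big\{\log(2d)\log T+\log K\sum_j\pi_j\Big\}.$$
Since $KH\le2Kd\log K$, the theorem follows from (9). ∎

### 4.2. Proof of Lemma 4.1

We use the following consequence of the matrix Chernoff inequality [16, Theorem 1.1]. If $M_1,\dots,M_n$ are i.i.d. positive semidefinite $d\times d$ matrices with $\lambda_{\max}(M_1)\le dm_X^2$ almost surely and $\lambda_{\min}(\mathbb EM_1)\ge\phi$, then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iM_i\Big)<\frac{n\phi}{2}\Big)\le d\exp\Big(-\frac{n\phi}{8dm_X^2}\Big). \tag{10}$$

Let $j\ge j_1$. The contexts in step 1 are independent of the earlier estimates. By Lemma 2.1 and a union bound, the first term in (5) bounds the probability that $|\xi_i^{(k)}(X_t)|>h/4$ for one of these contexts, some $k$, and some $i\in\{j-2,j-1\}$. Otherwise, by (P), arm $k$ is pulled whenever $X_t\in\mathcal U_h^{(k)}$. Applying (10) to $X_tX_t'I(X_t\in\mathcal U_h^{(k)})$ for each $k$ proves the first inequality in (5).

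The middle expression in (5) is at most
$$8\cdot4^j(Kd)^{3-c2^j}+(Kd)^{1-c4^j}.$$
As $Kd\ge2$, this is at most $8^{-j}$ for all $j\ge j_0$, with $j_0$ independent of $K$ and $d$. Enlarge $j_0$ so that $2^{j_0}\ge2/\ell$. Then $\ell n_j/(2K)\ge2^jH$, so no top-up occurs on $\mathcal E_j$ for $j\ge j_0$.

Summing (A.III) over $k$ gives $\lambda_{\min}(\mathbb E[XX'])\ge\ell$. By (10), for a suitable $C$, a block of $\lceil C2^jH\rceil$ fresh contexts has a design matrix with smallest eigenvalue at least $2^jH$ with probability at least $1/2$. Each arm therefore needs at most two blocks on average. Given step 1, the top-up lasts at most $C2^jKH$ rounds in expectation.

Whether a round belongs to a given step is known before its context is drawn, so each such round costs at most $m_R$ in expectation. The total contribution in question is at most
$$m_R\sum_{j\le j_0+1}(n_j+C2^jKH)+m_R\sum_{j>j_0+1}8^{-j}C2^jKH\le CKH. \qquad\blacksquare$$

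## 5. Lower bound for all admissible rules: proof of Theorem 3.3

Let $p=\lfloor d/3\rfloor$. For $d\ge6$, we have $p\ge\max\{2,\,d/4,\,d^{1/3}\}$. The theorem follows from the next statement.

**Proposition 5.1.** *Let $K,d$ be as in Theorem 3.3. Let $J\ge1$ and $m$ be integers with*
$$T\ge2^{19J}Kd,\qquad2\le m\le\min\{K,\ 2^J,\ \max(p,K/J)\}.$$
*There is a finite family of instances satisfying (A.I)–(A.III) with the constants (4), on which every admissible rule has average regret at least $KdJ\log(m)/960$. The instances share one context distribution and have standard normal noise and $\|\theta_k\|\le1$. If $m=2$, they also satisfy (A.II′).*

**Proof of Theorem 3.3.** Take $J=\lfloor\log_2(T/(Kd))/19\rfloor$. Then $\log_2(T/(Kd))/38\le J\le\log T$. The choice $m=2$ gives the bound on $R^{*\prime}$.

For $R^*$, take $m=\min\{K,2^J,\max(p,\lfloor K/J\rfloor)\}$. Since $p\ge d^{1/3}$ and $\max(2,\lfloor y\rfloor)\ge\sqrt y$, we have $m\ge m_*^{1/38}$. ∎

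**Proof of Proposition 5.1.** We rescale by writing $X=\sqrt d\,Z$ and $\theta_k=\beta_k/\sqrt d$, so the mean rewards are $\beta_k'Z$. Vectors in $\mathbb R^d$ are displayed as three blocks of length $p$, with any remaining coordinates equal to zero.

**Step 1: the arms.** Consider the cube $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, at most a fraction $e^{-p/8}$ of its points have inner product above $1/2$ with a given point. A maximal subset with pairwise inner products at most $1/2$ therefore has at least $\lceil e^{p/8}\rceil\ge K$ elements. Choose $u_1,\dots,u_K$ from it. For $a\in[m]$, put $w_a=e_a$ if $m\le p$, and $w_a=u_a$ otherwise.

Divide the arms into groups of size $m$, the last possibly incomplete. Label them $(g,a)$, where $g$ is the group and $a\in[m]$. A *track* is a pair $c=(g,i)$, where $g$ is a complete group and $i\in[p]$. There are $p\lfloor K/m\rfloor$ tracks.

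If $J\le p\lfloor K/m\rfloor$, set $q=J$. Otherwise $m>K/J$, so $m\le p<J$, and we set $q=\lceil\log_2(2m)\rceil\le p$. In both cases $q\le\min\{J,\,p\lfloor K/m\rfloor\}$. Hence
$$B:=\Big\lfloor\frac{p\lfloor K/m\rfloor}{q}\Big\rfloor\quad\text{satisfies}\quad\frac{Kd}{16mJ}\le B\le Kd .$$

Partition the *levels* $1,\dots,J$ into residue classes modulo $q$. Assign each class to $B$ tracks, using no track twice. Let $\mathcal J_c$ be the class assigned to track $c$, empty if the track is unused. If some track has more than one level, then $w_a=e_a$ and $2^q\ge2m\ge4$.

Put $\delta_j=2^{-j}\delta_0$, where
$$\delta_0=\frac{B}{8KdJ}\in\Big[\frac1{128mJ^2},\ \frac18\Big].$$
An instance is indexed by labels $\omega=(\omega_{c,j})$, with $\omega_{c,j}\in[m]$ for $j\in\mathcal J_c$. Its parameters are
$$\beta_{(g,a)}=(u_g,\ w_a,\ \gamma_{g,a}),\qquad(\gamma_{g,a})_i=\sum_{j\in\mathcal J_{(g,i)}}\delta_j\,I(\omega_{(g,i),j}=a), \tag{11}$$
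with $\gamma_{g,a}=0$ in an incomplete group. Entries of $\gamma_{g,a}$ lie in $[0,\delta_0]$. So all entries of $\beta_k$ lie in $[-1,1]$, and $\|\theta_k\|\le1$.

**Step 2: the contexts.** For each track $c=(g,i)$, each level $j\in\mathcal J_c$, and each list of guesses $\alpha=(\alpha_l:l\in\mathcal J_c,\ l<j)$ with entries in $[m]$, give mass $\delta_j/(2B)$ to the *test context*
$$z(c,j,\alpha)=\Big(u_g,\ -\sum_{l\in\mathcal J_c,\,l<j}\delta_lw_{\alpha_l},\ e_i\Big).$$
Spread the remaining mass equally over the *base contexts*
$$(u_g,w_a,0)\pm e_n/10,\qquad(g,a)\text{ an arm},\ n\in[d].$$
This distribution does not depend on $\omega$.

To check that it is well defined, fix $\omega$. Define the *depth* of $z(c,j,\alpha)$ as the first level $l$ with $\alpha_l\ne\omega_{c,l}$, or as $j$ if all guesses are correct. On a given track, at most $m^s$ contexts of level $l+qs$ have depth $l$. The contexts of depth $l$ on that track thus have total mass at most
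$$\sum_{s\ge0:\ l+qs\le J}m^s\,\frac{2^{-qs}\delta_l}{2B}\le\frac{\delta_l}{B}. \tag{12}$$
Consequently each track has mass at most $\delta_0/B$, and each depth $l$ has mass at most $\delta_l$. All test contexts together have mass at most $\delta_0\le1/8$.

**Step 3: the conditions.** We have $\|Z\|\le2$, and all mean rewards lie in $[-2.1,2.1]$. This gives (A.I).

At its base contexts, an arm beats every other arm by at least $1/2-2/10>1/4$. These contexts have total mass at least $1/(2K)$. Averaging over the sign and over $n$ shows that the eigenvalue in (A.III) is at least $d\cdot\frac1{2K}\cdot\frac1{100d}=\frac1{200K}$.

At $z(c,j,\alpha)$ with $c=(g,i)$, arm $(g,a)$ has mean reward
$$1+\sum_{l\in\mathcal J_c}\delta_lI(\omega_{c,l}=a)-\sum_{l\in\mathcal J_c,\,l<j}\delta_lI(\alpha_l=a),$$
while arms outside group $g$ have mean reward at most $1/2+\delta_0\le5/8$. Suppose the depth is $l$. The terms at earlier levels cancel. Level $l$ adds $\delta_l$ to arm $(g,\omega_{c,l})$ and a nonpositive amount to the rest of the group. Later levels, if there are any, change each reward by at most $\delta_l/(2^q-1)\le\delta_l/3$.

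So arm $(g,\omega_{c,l})$ is optimal, the gap is at least $\delta_l/3$, and arms outside the group have regret above $1/4$. By (12), for $\tau\le1/4$,
$$\mathbb P(\operatorname{gap}(X)\le\tau)\le\sum_{l:\ \delta_l\le3\tau}\delta_l\le6\tau .$$
For larger $\tau$ the bound is trivial, so (A.II) holds. If $m=2$, at most one arm has $0<\Delta_k(X)\le1/4$, so (A.II′) holds too.

**Step 4: the information about one label.** Fix an admissible rule. Draw $\omega$ uniformly, and let $\bar R$ be the average regret. We may assume $\bar R\le KdJ\log m$, since otherwise we are done. Define
$$t_j=\Big\lfloor\frac{Kd\log m}{20\delta_j^2}\Big\rfloor\ \ge\ \frac{Kd\log m}{40\delta_j^2}.$$
Since $m\le2^J$ and $J\le2^J$, we have $t_j\le2^{10}Kd\,m^3J^44^J\le2^{19J}Kd\le T$.

For $c=(g,i)$, let $n_c$ count the rounds $t\le T$ in which an arm of group $g$ is pulled with regret above $1/4$ and coordinate $2p+i$ of $Z_t$ is nonzero. Every context has at most one nonzero coordinate in its third block. Each round is thus counted for at most one track, and
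$$\sum_c\mathbb E[n_c]\le4\bar R. \tag{13}$$

Fix $j\in\mathcal J_c$. Let $\mathbb P$ be the joint law of $\omega$, the randomization and the observations up to time $t_j$. Let $\mathbb Q_{c,j}$ be the corresponding law when the summand indexed by $(c,j)$ is deleted from (11). The deletion changes only the mean of arm $(g,\omega_{c,j})$. The change is at most $\delta_j$, and occurs only at contexts whose coordinate $2p+i$ is nonzero.

A pull of that arm at such a context is of one of three kinds:

- The context is one of the arm's own two base contexts with $n=2p+i$. These have total mass at most $1/(Kd)$.
- The context is a test context of track $c$. These have total mass at most $\delta_0/B\le1/(Kd)$.
- The pull is counted in $n_c$.

The chain rule for relative entropy with unit-variance normal rewards gives
$$D_{c,j}:=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_{c,j})\le\frac{\delta_j^2}{2}\Big(\frac{2t_j}{Kd}+\mathbb E[n_c]\Big).$$
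Averaging over the $B$ tracks containing level $j$ and using (13),
$$\frac1B\sum_{c:\,j\in\mathcal J_c}D_{c,j}\le\frac{\log m}{20}+\frac{2\delta_0^2\bar R}{B}\le\frac{\log m}{20}+\frac{\delta_0\log m}{4}\le\frac{\log m}{10}. \tag{14}$$

**Step 5: from information to regret.** Let $z_{c,j}$ be the test context of track $c$ and level $j$ whose guesses are all correct. It does not depend on $\omega_{c,j}$. For $t\le t_j$, let $F_{c,j,t}$ be the event that the rule, given its history before time $t$ and its randomization, would pull $(g,\omega_{c,j})$ if shown $z_{c,j}$.

Under $\mathbb Q_{c,j}$, the label $\omega_{c,j}$ is independent of the history, the randomization and the other labels. Hence $\mathbb Q_{c,j}(F_{c,j,t})\le1/m$. Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ with $f=I(F_{c,j,t})\log m$:
$$\mathbb P(F_{c,j,t})\log m\le D_{c,j}+\log(2-1/m)\le D_{c,j}+0.6\log m .$$
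By (14), the average of $\mathbb P(F_{c,j,t}^c)$ over the $B$ tracks containing level $j$ is at least $1/4$.

For each $\omega$, the contexts $z_{c,j}$ are distinct. Indeed, the first and third blocks identify $c$, and the sum of the entries of the second block then identifies $j$. Given $\omega$ and the past, $z_{c,j}$ appears with probability at least $\delta_j/(2B)$, and a wrong arm there costs at least $\delta_j/3$. Therefore
$$\bar R\ge\sum_{j=1}^J\sum_{t=1}^{t_j}\sum_{c:\,j\in\mathcal J_c}\frac{\delta_j^2}{6B}\,\mathbb P(F_{c,j,t}^c)\ge\sum_{j=1}^J\frac{t_j\delta_j^2}{24}\ge\frac{KdJ\log m}{960}. \qquad\blacksquare$$

## 6. Conclusion

Under the margin and positive-definiteness conditions, regret linear in $d$ and logarithmic in $T$ is attainable in every dimension and without tuning. The optimal factor for the number of arms is $K\log K$ in the first regime of Corollary 3.5, and $K\log(\min\{K,d\})$ in the second.

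Within the range of that corollary, the order remains undetermined only when $K>d^{1/\eta}$ and $K^{1-\eta}<\log T<K^{1+\eta}$. We do not treat arms that are never optimal, which (A.III) excludes. It is also open whether Tr-LinUCB itself attains the bound of Theorem 3.1, and whether Theorem 3.4 can be achieved efficiently.

## Appendix A. Proofs of the remaining lemmas

### A.1. Proof of Lemma 2.1

By the law of large numbers, every epoch ends almost surely. Epoch $j$ begins just after a stopping time, so the subsequent contexts and noises are i.i.d. and independent of the past.

Condition on the past and on all subsequent contexts. The length of the epoch and its arms are then determined, because steps 1 and 2 use no reward from the current epoch. The noises of different rounds remain independent and $\sigma$-subgaussian, and the law of each depends only on the context of its round. The same therefore holds given $\mathcal G_j$.

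Now
$$\xi_j^{(k)}(x)=\sum_{t\text{ in epoch }j:\ A_t=k}x'(V_j^{(k)})^{-1}X_t\,\epsilon_t^{(k)}.$$
The squared weights sum to $x'(V_j^{(k)})^{-1}x\le dm_X^2/\lambda_{\min}(V_j^{(k)})$, and different arms use disjoint rounds. The top-up step ensures $s_j\le\bar s_j$. ∎

### A.2. Proof of Lemma 4.2

Let $Z\ge0$ be independent of $X$, with $\mathbb P(Z\ge u)=\min\{1,Ae^{-u^2/w^2}\}$. For $u>0$,
$$\mathbb P(r(x)\ge u)=\mathbb P\big(r(x)\ge\max\{u,\operatorname{gap}(x)\}\big)\le\mathbb P\big(Z\,I(Z\ge\operatorname{gap}(x))\ge u\big).$$
Integrate over $u$ and over the law of $X$, and use (A.II):
$$\mathbb E[r(X)]\le\mathbb E[Z\,I(\operatorname{gap}(X)\le Z)]\le L\,\mathbb E[Z^2]=Lw^2(1+\log A). \qquad\blacksquare$$

### A.3. Proof of Lemma 4.3

We use the following form of the Milnor–Thom–Warren bound [14, Theorem 6.2.1]. For $N\ge n\ge2$, any $N$ real polynomials of degree at most $D$ in $n$ variables realize at most $(50DN/n)^n$ sign patterns in $\{-1,0,1\}^N$.

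Put $D=d+1$ and $Q=8K^3$. For $G\in\mathbb R^{K\times D}$, consider the polynomials
$$Q\det G_{U'}-b\det G_U,\qquad U,U'\subset[K],\quad|U|=|U'|=D,\quad b\in\{-Q,\dots,Q\}.$$
There are at most $K^{2D}(2Q+1)$ of them, each of degree at most $D$ in $KD$ variables. The logarithm of the number of sign patterns is thus at most $CKd^2\log K$.

Call $G$ *generic* if every $\det G_U$ is nonzero. For each pattern realized by a generic matrix, choose a generic representative $G$. Define a template by $\mathcal V_S=\mathbb R^S$ if $|S|\le D$, and otherwise let $\mathcal V_S$ be spanned by $\mathbf 1$ and the columns of $G_S$. Let $\mathcal D$ be the set of these templates.

Let $\tilde G$ be generic with the same pattern as a representative $G$. We claim that the template of $G$ satisfies
$$\operatorname{dist}(\tilde G_Sz,\mathcal V_S)\le\frac{\|\tilde G_Sz\|_\infty}{8K}\qquad\text{for all }S\text{ and all }z\in\mathbb R^D. \tag{15}$$

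Only $|S|>D$ needs proof. Choose $U\subset S$ of size $D$ maximizing $|\det G_U|$. Put $A=G_SG_U^{-1}$ and $\tilde A=\tilde G_S\tilde G_U^{-1}$. By Cramer's rule, each entry of $A$ is zero or of the form $\pm\det G_{U'}/\det G_U$ with $U'\subset S$, so it lies in $[-1,1]$. The entries of $\tilde A$ are given by the same formulas.

The common pattern fixes the sign of every determinant, through $b=0$. It therefore fixes the comparison of every such ratio with every $b/Q$. So corresponding entries of $A$ and $\tilde A$ differ by at most $1/Q$. For $y=\tilde G_Sz$, we have $y=\tilde Ay_U$ and $Ay_U\in\mathcal V_S$. Hence
$$\operatorname{dist}(y,\mathcal V_S)\le\frac{\sqrt K\,D}{Q}\|y\|_\infty\le\frac{\|y\|_\infty}{8K},$$
which proves (15).

For a fixed template, the matrices $\tilde G$ satisfying (15) form a closed set. The union of these finitely many sets contains the generic matrices, which are dense, so it contains every matrix.

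Finally, given $M\in\mathbb R^{K\times d}$, take a template satisfying (15) for $\tilde G=[\mathbf 1,M]$. Apply (15) with $z=(-\min_k(M_Sx)_k,\ x')'$. Then $\|\tilde G_Sz\|_\infty=\operatorname{osc}(M_Sx)$. Since $\mathbf 1\in\mathcal V_S$, we conclude that $\rho_{\mathcal V}(M)=0$. ∎
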